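\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newenvironment{claimproof}{\emph{Proof.}\ }{\hfill$\blacktriangleleft$\medskip}
\newcommand{\proofparagraph}[1]{\par\smallskip\emph{#1}\ }
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\Wtwo}{\textsf{W[2]}}
\newcommand{\Jump}{\ensuremath{\ell\textsc{-Jump}(u)}}

\title{A Dichotomy for Jump Stability in Network Allocation Games\\ with Identical Single-Peaked Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network allocation game, agents occupy distinct vertices of a graph, and each of them cares only about how many of her neighboring vertices are occupied. An allocation is $\ell$-jump stable if nobody gains by moving to an empty vertex within distance~$\ell$. Deligkas, Eiben, Schierreich, and Voudouris proved that the existence of such an allocation is \NP-complete to decide for $\ell\ge2$, using binary utilities that vary with the agent and the instance. They left open the complexity for $\ell=1$ and for single-peaked utilities.

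We prove a dichotomy for every $\ell\in\{1,2,\ldots,\infty\}$ and every fixed, efficiently computable single-peaked function shared by all agents. If the function is monotone, a stable allocation is known to exist. Otherwise, deciding existence is \NP-complete, it is \Wtwo-complete in the number of agents, and the exponent of exhaustive search is asymptotically optimal under ETH. The same hardness holds if all agents approve only of having exactly one neighbor. On trees, we find a $1$-jump stable allocation in polynomial time whenever all utilities, identical or not, are single-peaked with positive peaks. For unrestricted utilities, we show that trees may have no such allocation.
\end{abstract}

\section{Introduction}

Picture the reading room of an old library, with desks scattered between pillars and shelves. All readers have the same taste: working alone is dull, a crowd is distracting, and one occupied desk nearby is ideal. Nobody minds who sits there. The readers are also reluctant to carry their books far, so they move only if an adjacent desk is free and suits them better. The librarian would like a seating plan under which everybody stays put. With such uniform tastes and such limited movement, one might expect her job to be easy.

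The reading room is a \emph{network allocation game} in the sense of Deligkas, Eiben, Schierreich, and Voudouris~\cite{DESV}. Agents are placed on distinct vertices of a graph, and their utilities depend on their numbers of neighbors. An allocation is \emph{jump stable} if no agent profits from moving to an empty vertex, and \emph{$\ell$-jump stable} if this holds for moves of distance at most~$\ell$.

Deligkas et al.\ show that jump stable allocations exist when all utilities are monotone in the same direction. Their central negative result on jumps is that, for binary utilities, deciding existence is \NP-complete, both for unrestricted jumps and for $\ell=2$~\cite[Theorems~5 and~7]{DESV}. That proof stores an exact cover instance in the preferences. It needs an unbounded number of different utility functions, which are not single-peaked, and it needs jumps of distance two. The librarian's problem has none of these features, so we ask:

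\begin{quote}
\em If all agents want the same thing, and possibly move only one step, for which utility functions is it hard to tell whether a stable allocation exists?
\end{quote}

\subsection{Our Contribution}

We first consider arbitrary topologies and fix one efficiently computable utility function~$u$ for all agents and all instances. Our main result (Theorem~\ref{thm:main}) is that deciding the existence of an $\ell$-jump stable allocation is \NP-complete for \emph{every} non-monotone single-peaked~$u$ and \emph{every} $\ell$, including $\ell=1$ and $\ell=\infty$. The same is true for every binary~$u$ that approves a finite non-empty set of odd numbers. For $\ell\ge2$, any finite non-empty set of positive numbers will do. This strengthens both hardness theorems mentioned above. It also settles the complexity of $1$-jump stability and of single-peaked utilities, both left open in~\cite{DESV}. Among identical single-peaked utilities, monotonicity is thus the exact boundary of tractability, unless $\textsf{P}=\NP$ (Corollary~\ref{cor:dichotomy}).

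In all these cases, the problem is also \Wtwo-complete when parameterized by the number~$n$ of agents, and it has no $f(n)\cdot|V|^{o(n)}$-time algorithm under the Exponential Time Hypothesis (ETH). By comparison, the existence of an envy-free allocation is fixed-parameter tractable for this parameter~\cite[Theorem~3]{DESV}.

We then turn to trees. Deligkas et al.\ construct $1$-jump stable allocations on trees for binary utilities and ask about other classes, single-peaked utilities in particular. We give a polynomial-time construction for all profiles of single-peaked utilities with positive peaks; here the agents need not be identical (Theorem~\ref{thm:trees}). Some assumption on the utilities is necessary, as there is a tree on which $14$ identical agents have no $1$-jump stable allocation (Proposition~\ref{prop:counter}). For identical agents on a tree, existence can nevertheless be decided in polynomial time (Proposition~\ref{prop:dp}). We do not resolve the case of trees on which decreasing utilities are mixed with positive peaks.

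\subsection{Related Work}

The closest work is~\cite{DESV}, which introduced the model and, to our knowledge, contains the strongest earlier results on it. Its reduction builds on that of Peters~\cite{Peters} for \emph{anonymous hedonic games}. Ours stores the instance in the topology instead. We borrow two ingredients from~\cite{DESV}: the function that approves exactly one neighbor, used there in a three-agent example without a $1$-jump stable allocation, and the number of edges between occupied vertices, used there as a potential.

In \emph{Schelling games}, utilities depend on the types of the neighbors. Jump equilibria of these games can fail to exist on trees~\cite{Elkind}, and deciding their existence on general graphs is \NP-hard even if all agents are strategic~\cite{Kreisel}. Friedrich et al.~\cite{Friedrich} study utilities that are single-peaked in the fraction of same-type agents nearby. They prove that it is \NP-hard to decide whether improving jumps can lead from a given state to an equilibrium. All these results involve at least two types of agents.

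Our tools have several precedents in combinatorics. Lemma~\ref{lem:extension} provides a sparse version of the extension property of \emph{existentially closed graphs}~\cite{Bonato}. Its proof symmetrizes the polynomial construction of \emph{cover-free families}~\cite{KS,EFF}; a bipartite graph with a similar adjacency rule is used in~\cite{LRSW}. On trees, we trade induced edges against a linear term, an idea that also underlies Favaron's theorem on $k$-dependent $k$-dominating sets~\cite{Favaron}.

\section{The Model}

We use the model of~\cite{DESV}, and write $\N=\{1,2,\ldots\}$, $\N_0=\N\cup\{0\}$, and $[k]=\{1,\ldots,k\}$. A game consists of a simple graph $G=(V,E)$, called the \emph{topology}, and $n\le|V|$ agents. Agent~$i$ has a non-negative \emph{utility function}~$u_i$ on $\{0,\ldots,n-1\}$. An \emph{allocation} places the agents on distinct vertices. For $S\subseteq V$ and $v\in V$, let $d_S(v)=|N_G(v)\cap S|$. If $S$ is the set of occupied vertices and agent~$i$ is on~$v$, we say that she \emph{has $d_S(v)$ neighbors}, and her utility is $u_i(d_S(v))$. A function~$u$ is
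\begin{itemize}
\item \emph{monotone} if it is non-decreasing or non-increasing;
\item \emph{single-peaked} with \emph{peak}~$p$ if it strictly increases up to~$p$ and strictly decreases from~$p$ on (an increasing function on~$\N_0$ has peak~$\infty$);
\item \emph{binary} if its values lie in $\{0,1\}$, in which case $u^{-1}(1)$ is its \emph{approval set}.
\end{itemize}

\subsection{Stability Notions}

If agent~$i$ \emph{jumps} from $v\in S$ to an empty vertex~$w$, her utility becomes $u_i(d_{S\setminus\{v\}}(w))$. For $\ell\in\N$, an \emph{$\ell$-jump} is a jump to a vertex at distance at most~$\ell$, and an $\infty$-jump is any jump. An allocation is \emph{$\ell$-jump stable} if no agent can strictly increase her utility by an $\ell$-jump. For $\ell=\infty$, we simply call it \emph{jump stable}. Note that $\ell$-jump stability implies $\ell'$-jump stability for all $\ell'\le\ell$.

\begin{fact}[{\cite[Theorem~4]{DESV}}]\label{fact:monotone}
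If all utilities are non-decreasing, or all are non-increasing, then a jump stable allocation exists and is computable in polynomial time.
\end{fact}

\subsection{Computational Problems}

A \emph{fixed utility function} is a map $u\colon\N_0\to\mathbb{Q}_{\ge0}$ such that $u(x)$ is computable in time polynomial in~$x$. An example is $u(x)=1/(1+|x-1|)$. The input of \Jump{} is a graph~$G$ and a number $n\le|V|$. The question is whether $n$ agents, each using the restriction of~$u$ to $\{0,\ldots,n-1\}$, have an $\ell$-jump stable allocation on~$G$.

In \textsc{$c$-Gap Set Cover}, we receive a universe~$U$, a family~$\mathcal F$ of subsets of~$U$, and an integer~$k$. We must distinguish \textsc{Yes}-instances, where at most~$k$ sets cover~$U$, from \textsc{No}-instances, where no collection of at most~$ck$ sets does.

\begin{fact}\label{fact:cover}
For every constant $c\ge1$, \textsc{$c$-Gap Set Cover} is \NP-hard~\cite{BGLR} and \Wtwo-hard when parameterized by~$k$~\cite{LRSW}. Under ETH, it cannot be solved in time $f(k)\cdot(|U|+|\mathcal F|)^{o(k)}$ for any computable~$f$~\cite{KLM}.
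\end{fact}

The last bound is stated in~\cite{KLM} for dominating sets, which are a special case of set covers. For membership in \Wtwo, we use a logical characterization.

\begin{fact}[{\cite[Chapter~7]{FG}}]\label{fact:logic}
Deciding whether a finite relational structure satisfies a sentence $\exists x_1\cdots\exists x_n\forall y\,\psi$, with $\psi$ quantifier-free, is in \Wtwo{} when parameterized by the length of the sentence.
\end{fact}

\section{Jump-Based Deviations on General Topologies}

To rule out stable allocations, we need a topology in which dissatisfied agents find a better vertex next door, wherever the others are. We begin with a graph that supplies such vertices.

\begin{lemma}\label{lem:extension}
Fix $s\in\N$. Given $M\ge2$, one can construct, in time polynomial in~$M$, a graph~$Q$ and a partition of its vertices into at least~$M$ classes, each of size at least~$M$, with the following property. For every class~$C$ and all $T\subseteq Y\subseteq V(Q)$ with $|T|\le s$ and $|Y|\le M$, some $w\in C\setminus Y$ satisfies $N_Q(w)\cap Y=T$.
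\end{lemma}
\begin{proof}
Choose a prime~$q$ with $(s+2)M^2<q\le2(s+2)M^2$. The vertices of~$Q$ are the tuples $w=(w_0,\ldots,w_{s+2})\in\F_q^{s+3}$, and the class of~$w$ is determined by~$w_1$. This gives $q$ classes of size~$q^{s+2}$. Associate with~$w$ the polynomial $f_w(z)=\sum_{i=0}^{s+2}w_iz^i$. We say that $w$ \emph{points to}~$y$ if
\[
f_y(w_2)\in\{w_3,\ldots,w_{s+2}\}.
\]
Two distinct vertices are adjacent if at least one of them points to the other.

Given $C$, $Y$, and~$T$, we select the coordinates of~$w$ in turn. The class~$C$ dictates~$w_1$. Two distinct polynomials of degree at most $s+2$ agree on at most $s+2$ points. As $(s+2)\binom M2<q$, we can choose~$w_2$ so that the values $f_y(w_2)$, $y\in Y$, are pairwise distinct. As $q>M$, some $\star\in\F_q$ differs from all of them. Let $w_3,\ldots,w_{s+2}$ list the values $f_y(w_2)$, $y\in T$, padded with~$\star$. Regardless of~$w_0$, the vertices of~$Y$ to which $w$ points are now exactly those of~$T$.

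For each $y\in Y$, the value $f_w(y_2)$ is $w_0$ plus a quantity that is already fixed. Hence $y$ points to~$w$ for at most~$s$ choices of~$w_0$, and $y=w$ for at most one. Since $(s+1)M<q$, some~$w_0$ avoids all these choices.
\end{proof}

We are ready for our main result.

\begin{theorem}\label{thm:main}
Let $u$ be a fixed utility function and $\ell\in\N\cup\{\infty\}$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item $u$ is single-peaked and not monotone; or
\item $u$ is binary, and its approval set is a finite non-empty set of odd numbers; or
\item $\ell\ge2$, $u$ is binary, and its approval set is a finite non-empty set of positive numbers.
\end{enumerate}
Then \Jump{} is \NP-complete, and it is \Wtwo-complete when parameterized by the number~$n$ of agents. Under ETH, it cannot be solved in time $f(n)\cdot|V|^{o(n)}$ for any computable~$f$.
\end{theorem}
\begin{proof}
The problem is in \NP, because an allocation has at most $n|V|$ jumps to check. For membership in \Wtwo, equip~$V$ with the adjacency relation and with the relation $L(v,w)$, meaning that $w$ is within reach of an $\ell$-jump from~$v$. A stable allocation exists if and only if
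\[
\exists x_1\cdots\exists x_n\,\forall y\;\Big[\bigwedge_{i<j}x_i\ne x_j\;\wedge\;\Big(\bigvee_i y=x_i\;\vee\;\bigwedge_i\big(L(x_i,y)\to\psi_i\big)\Big)\Big],
\]
where $\psi_i$ says that jumping from~$x_i$ to~$y$ is not profitable. Explicitly, $\psi_i$ is the disjunction, over all $I,J\subseteq[n]\setminus\{i\}$ with $u(|I|)\ge u(|J|)$, of the following conjunction over $j\ne i$: the vertex~$x_j$ is adjacent to~$x_i$ exactly if $j\in I$, and to~$y$ exactly if $j\in J$. The sentence has length $2^{O(n)}$, so Fact~\ref{fact:logic} applies.

For the lower bounds, we reduce from \textsc{$c$-Gap Set Cover}. Every element of the universe receives its own class of the graph from Lemma~\ref{lem:extension}. Agents on vertices that represent a cover make all these classes too crowded to be attractive. If an element is uncovered, its class offers so many jumps that the allocation cannot be stable.

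\proofparagraph{Constants.}
Let $p\ge1$ be the peak of~$u$ under~(i), and the smallest approved number otherwise. In either situation, $u(p)$ is the maximum of~$u$. We distinguish four cases and define an integer $t\ge p$ in each.
\begin{description}
\item[Case 1:] (i) holds, and $u(x)>u(0)$ for all $x\ge1$. Let $t=p+1$.
\item[Case 2:] (i) holds, and $u(t)\le u(0)$ for some $t\ge1$. Fix such a~$t$. Then $t>p$, so $u(x)<u(0)$ for all $x>t$.
\item[Case 3:] (ii) holds. Let $t$ be the largest approved number.
\item[Case 4:] (iii) holds, but (ii) does not. Again, let $t$ be the largest approved number.
\end{description}
In Cases 2--4, we have
\begin{equation}\label{eq:tail}
u(x)\le u(0)\qquad\text{for all }x>t.
\end{equation}
Fix an odd integer $R>(t+2)^2$, and let $c=2R$. None of these constants depends on the instance.

\proofparagraph{Construction.}
Let $(U,\mathcal F,k_0)$ be an instance of \textsc{$c$-Gap Set Cover}; we may assume that $U\neq\emptyset$ and $1\le k_0\le|\mathcal F|$. Let $k$ be the odd number in $\{k_0,k_0+1\}$. The game has $n=Rk$ agents. Thus $n$ is odd and $n\le ck_0$.

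Apply Lemma~\ref{lem:extension} with $s=p+1$ and $M=n|\mathcal F|+|U|+2$. Choose distinct classes $A$ and $B_e$, $e\in U$, and put $B=\bigcup_{e\in U}B_e$. From one further class, choose a set~$X$ of $n|\mathcal F|$ vertices, and name them $x_{i,F,r}$ for $i\in[k]$, $F\in\mathcal F$, and $r\in[R]$. Let $X_i$ consist of those with first index~$i$. The topology~$G$ has vertex set $A\cup B\cup X$ and precisely the following edges:
\begin{enumerate}[label=(E\arabic*)]
\item all edges of~$Q$ between $B$ and $A\cup X$;
\item all edges between $x_{i,F,r}$ and $B_e$, whenever $e\in F$;
\item in Case~1, the edges that make each of $B,X_1,\ldots,X_k$ a clique; in Case~2, no further edges; in Case~3, all edges of~$Q$ inside~$B$; in Case~4, the edges that make~$B$ a clique.
\end{enumerate}

\proofparagraph{\textsc{Yes}-instances.}
Let $F_1,\ldots,F_k$ cover~$U$, with repetitions allowed. Place the agents on the vertices $x_{i,F_i,r}$ with $i\in[k]$ and $r\in[R]$. By~(E2), each vertex of~$B$ is adjacent to at least~$R$ occupied vertices, so an agent who jumps into~$B$ gets at least $R-1$ neighbors. An agent who jumps into~$A$ gets none. An agent who jumps within~$X$ gets $R-1$ or~$R$ neighbors in Case~1, and none in the other cases. Hence every jump results in either no neighbors or at least $R-1>t$ neighbors.

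In Cases 2--4, every agent currently has utility~$u(0)$, so no jump is profitable by~\eqref{eq:tail}. In Case~1, every agent has utility $u(R-1)>u(0)$, and $u$ decreases from $R-1$ on. Therefore the allocation is jump stable in all cases.

\proofparagraph{\textsc{No}-instances.}
Suppose, for a contradiction, that there is an $\ell$-jump stable allocation, and let $S$ be its set of occupied vertices. Write $S_B=S\cap B$, $S_O=S\setminus B$, and $j=|S_B|$. We first record which empty vertices are available.

\begin{claim}\label{cl:targets}
Let $T\subseteq S$ with $|T|\le p+1$.
\begin{enumerate}[label=(\alph*)]
\item If $T\subseteq S_B$, some empty $w\in A$ satisfies $N_G(w)\cap S=T$.
\item If $T\subseteq S_O$, some empty $w\in B$ satisfies $N_G(w)\cap S_O=T$.
\item In Case~3, some empty $w\in B$ satisfies $N_G(w)\cap S=T$.
\end{enumerate}
\end{claim}
\begin{claimproof}
Every $w\in A$ has $N_G(w)=N_Q(w)\cap B$, so (a) follows from Lemma~\ref{lem:extension} with $C=A$ and $Y=S$. The vertices of $S\cap X$ represent at most $n\le ck_0$ sets, and these miss some element~$e$. No edge of type~(E2) joins $B_e$ to~$S$. Hence $G$ and~$Q$ have the same edges between $B_e$ and~$S_O$. In Case~3, they also have the same edges inside~$B$. Lemma~\ref{lem:extension} with $C=B_e$ and $Y=S$ now gives (b) and~(c).
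\end{claimproof}

When $B$ is a clique, these vertices yield lower bounds on all utilities.

\begin{claim}\label{cl:clique}
In Cases 1 and~4, every agent on~$S_B$ has utility~$u(p)$, and every agent on~$S_O$ has utility at least $u(\max\{p,j\})$.
\end{claim}
\begin{claimproof}
Let $v\in S_B$. If $j\ge p+1$, apply Claim~\ref{cl:targets}(a) to a set $T\subseteq S_B$ of size $p+1$ that contains~$v$. If $j\le p$, apply Claim~\ref{cl:targets}(b) to any $T\subseteq S_O$ of size $p+1-j$; the resulting vertex is also adjacent to all of~$S_B$. Either way, we obtain an empty vertex adjacent to exactly $p+1$ occupied vertices, one of which is~$v$. The agent on~$v$ therefore has a $1$-jump that gives her the maximum utility~$u(p)$.

For $v\in S_O$, apply Claim~\ref{cl:targets}(b) to a set $T\subseteq S_O$ of size $1+\max\{0,p-j\}$ that contains~$v$. This gives a $1$-jump after which the agent has $j+|T|-1=\max\{p,j\}$ neighbors. All sets~$T$ used here exist because $n\ge p+1$. The claim follows from stability.
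\end{claimproof}

We now derive a contradiction in each case.

\proofparagraph{Case 1.}
By Claim~\ref{cl:clique}, every agent on~$S_B$ has exactly~$p$ neighbors. Since $B$ is a clique, $j\le p+1$. Hence every agent on~$S_O$ has utility at least $u(p+1)$. This exceeds $u(0)$ and every $u(x)$ with $x>p+1$, so each such agent has between $1$ and $p+1$ neighbors. Consequently, every clique~$X_i$ hosts at most $p+2$ agents. Moreover, every agent on~$A$ has a neighbor in~$S_B$, so $A$ hosts at most $p(p+1)$ agents. Altogether,
\[
n\le k(p+2)+(p+1)+p(p+1)=k(t+1)+t^2<Rk,
\]
which is impossible.

\proofparagraph{Case 2.}
The graph $G$ is bipartite with sides $B$ and $A\cup X$. Let $S_1$ be the larger of the sets $S_B$ and~$S_O$, and let $S_2$ be the smaller; their sizes differ because $n$ is odd. By Claim~\ref{cl:targets}(a) and~(b), every set~$T$ of size at most $p+1$ contained in~$S_1$ or in~$S_2$ equals $N_G(w)\cap S$ for some empty~$w$. Thus, if $|S_i|\ge p+1$, every agent on~$S_i$ can get exactly~$p$ neighbors by a $1$-jump. As $p$ is the only maximizer of~$u$, she must already have exactly~$p$ neighbors.

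Since $|S_1|>n/2\ge p+1$, this applies to~$S_1$. Hence $G[S]$ has exactly $p|S_1|$ edges, and $|S_2|\ge p$. If $|S_2|\ge p+1$, then $G[S]$ also has exactly $p|S_2|$ edges, contradicting $|S_1|\ne|S_2|$. So $|S_2|=p$, and every vertex of~$S_1$ is adjacent to all of~$S_2$. An agent on~$S_2$ then has $n-p>t$ neighbors. Taking $T=S_2$, she can get $p-1$ neighbors by a $1$-jump. This is profitable, because $u(p-1)\ge u(0)>u(n-p)$.

\proofparagraph{Case 3.}
The graph $G[S]$ has an odd number of vertices, so some $v\in S$ has even degree in it. The agent on~$v$ has utility~$0$. Apply Claim~\ref{cl:targets}(c) to a set of size $p+1$ that contains~$v$. This gives her a $1$-jump to utility $u(p)=1$.

\proofparagraph{Case 4.}
By Claim~\ref{cl:clique}, every agent on~$S_B$ has utility~$1$ and hence at most~$t$ neighbors. So $j\le t+1$. Since $A\cup X$ is independent, at most $t(t+1)$ agents on~$S_O$ have a neighbor. As $n>(t+1)^2$, some $v\in S_O$ hosts an agent with no neighbors, whose utility is~$0$. Claim~\ref{cl:clique} then forces $j>p$.

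By Claim~\ref{cl:targets}(b), some empty $b\in B$ is adjacent to~$v$. Apply Lemma~\ref{lem:extension} with $C=A$, with $Y=S\cup\{b\}$, and with $T$ consisting of~$b$ and $p$ vertices of~$S_B$. We obtain an empty $w\in A$ that is adjacent to~$b$ and to exactly~$p$ occupied vertices, none of them~$v$. Moving from~$v$ to~$w$ is a profitable $2$-jump, and $\ell\ge2$ in this case.

\smallskip
Thus \textsc{No}-instances yield games without an $\ell$-jump stable allocation. The construction takes polynomial time, and $n\le ck_0$ is linear in the parameter. All three lower bounds now follow from Fact~\ref{fact:cover}.
\end{proof}

Trying all allocations takes $|V|^{O(n)}$ time, so the ETH bound is tight up to the constant in the exponent. The theorem also meets Fact~\ref{fact:monotone} exactly on two natural classes of functions.

\begin{corollary}\label{cor:dichotomy}
Let $u$ be a fixed utility function and $\ell\in\N\cup\{\infty\}$. Assume that $u$ is single-peaked, or that $\ell\ge2$ and $u$ is binary with an interval as its approval set. If $u$ is monotone, every instance of \Jump{} has a stable allocation, computable in polynomial time. Otherwise, \Jump{} is \NP-complete.
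\end{corollary}
\begin{proof}
The monotone case is Fact~\ref{fact:monotone}. An approval interval that is empty, is unbounded, or contains~$0$ defines a monotone function. Hence Theorem~\ref{thm:main}(i) and~(iii) cover all remaining cases.
\end{proof}

\section{Local Jumps on Trees}

We now restrict the topology to trees and treat the utility functions as part of the input. For $1$-jumps, the single-peaked functions that are hard in Theorem~\ref{thm:main} become easy, even if every agent has her own. The existence guarantee does not extend to $2$-jumps, for which three identical agents with peak~$1$ may have no stable allocation on a path~\cite[Theorem~8]{DESV}.

\begin{theorem}\label{thm:trees}
Suppose that the topology is a tree and that every agent has a single-peaked utility function with peak at least~$1$. Then a $1$-jump stable allocation exists and can be computed in polynomial time.
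\end{theorem}
\begin{proof}
We may assume $n\ge2$. Let $D_i$ be the smallest~$x$ with $u_i(x)<u_i(0)$, and let $D_i=n$ if there is none. Then $D_i\ge2$, and $u_i$ decreases from~$D_i$ on. For all $a,b\in\{0,\ldots,n-1\}$, we therefore have
\begin{equation}\label{eq:safe}
u_i(a)\ge u_i(0)\ \text{ if }a<D_i,\qquad\qquad u_i(a)\ge u_i(b)\ \text{ if }b\ge\max\{a,D_i\}.
\end{equation}
Indeed, the second inequality is clear for $a\ge D_i$, and for $a<D_i$ it follows from $u_i(a)\ge u_i(0)>u_i(b)$. Put $D=\max_iD_i$. We will confine the agents to a subtree in which every empty vertex is too crowded for everybody. Leaving the subtree will mean having no neighbors.

Root the tree, and list its vertices as $v_1,\ldots,v_\nu$ in breadth-first order. Parents precede their children, and the children of each vertex are consecutive. Let $V_m=\{v_1,\ldots,v_m\}$. For $m<\nu$, let $r_m$ be the parent of~$v_{m+1}$; it is the only neighbor of~$v_{m+1}$ in~$V_m$.

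A \emph{configuration} is a pair $(S,m)$ with $S\subseteq V_m$ and $|S|=n$. Its \emph{holes} are the vertices of $V_m\setminus S$. It is \emph{optimal} if it minimizes
\[
\Phi(S,m)=|E(G[S])|+D\cdot m
\]
over all configurations. It is \emph{good} if $m=\nu$, or $r_m\notin S$, or $d_S(r_m)<D$.

\begin{claim}\label{cl:grow}
An optimal configuration with the largest possible~$m$ is good.
\end{claim}
\begin{claimproof}
Otherwise $m<\nu$, $r_m\in S$, and $d_S(r_m)\ge D$. Replace $r_m$ by~$v_{m+1}$ in~$S$, and increase~$m$ by one. This removes at least~$D$ induced edges and creates none. So the new configuration is optimal too, contradicting the choice of~$m$.
\end{claimproof}

\begin{claim}\label{cl:shrink}
Let $(S,m)$ be optimal, and let $w$ be a hole with $d_S(w)\le D$. Then $v_m\in S$, and $\big((S\setminus\{v_m\})\cup\{w\},\,m-1\big)$ is a good optimal configuration.
\end{claim}
\begin{claimproof}
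Since there is a hole, $m>n$. If $v_m\notin S$, then $(S,m-1)$ has a smaller value of~$\Phi$. Hence $v_m\in S$, and the new pair is a configuration. Let $h=r_{m-1}$ be the parent of~$v_m$. Passing to the new configuration changes~$\Phi$ by
\[
d_S(w)-\mathbf 1[w=h]-\mathbf 1[h\in S]-D.
\]
By optimality, this is non-negative. As $d_S(w)\le D$, it must be zero, with $w\ne h$ and $h\notin S$. The new configuration is therefore optimal, and it is good because $r_{m-1}$ remains empty.
\end{claimproof}

Start with the configuration from Claim~\ref{cl:grow}, and apply Claim~\ref{cl:shrink} as long as possible. After fewer than~$\nu$ steps, we reach a good optimal configuration $(S,m)$ in which every hole~$w$ has $d_S(w)\ge D+1$. If $m<\nu$ and $r_m\in S$, place an agent with $D_i=D$ on~$r_m$. Place the remaining agents on the remaining vertices of~$S$ arbitrarily.

\proofparagraph{Stability.}
Let agent~$i$ be on~$v$, and let $w$ be an empty neighbor of~$v$. She has $a=d_S(v)$ neighbors now, and she would have $b=d_S(w)-1$ after jumping to~$w$.

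If $w$ is a hole, then $b\ge D\ge D_i$. Replacing $v$ by~$w$ in~$S$ changes~$\Phi$ by $b-a$, so optimality gives $b\ge a$. By~\eqref{eq:safe}, the jump is not profitable.

If $w\notin V_m$, then $v$ is the parent of~$w$ and its only neighbor in~$V_m$, so $b=0$. If $v=r_m$, then $a<D=D_i$, since the configuration is good. If $v\ne r_m$, then $v$ has no child in~$V_m$: its children are consecutive and include~$w$, but not~$v_{m+1}$. In that case, $a\le1<D_i$. Either way, \eqref{eq:safe} shows that the jump is not profitable.

\proofparagraph{Running time.}
It suffices to find, for each~$m\ge n$, an $n$-subset of the tree $G[V_m]$ that induces the fewest edges. We do so by dynamic programming. For every vertex, store the minimum number of induced edges in its subtree, indexed by the number of selected vertices there and by whether the vertex itself is selected. Merging the children one at a time takes $O(n^2)$ operations per edge.
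\end{proof}

A single-peaked function with peak~$0$ is decreasing. Together with Fact~\ref{fact:monotone}, the theorem thus covers all identical single-peaked utilities.

\begin{corollary}
On a tree, agents with identical single-peaked utilities always have a $1$-jump stable allocation, and one can be computed in polynomial time.
\end{corollary}

Trees also admit $1$-jump stable allocations for all binary utilities~\cite[Theorem~8]{DESV}, so one might suspect that no assumption on the utilities is needed. The next example shows otherwise.

\begin{proposition}\label{prop:counter}
There is a game with $14$ identical agents on a tree with $16$ vertices that has no $1$-jump stable allocation.
\end{proposition}
\begin{proof}
Take a path $abcd$, and attach $2$, $3$, $5$, and~$2$ leaves to $a$, $b$, $c$, and~$d$, respectively. Let
\[
\big(u(0),u(1),\ldots,u(6)\big)=(5,4,2,1,3,4,0),
\]
and let $u(x)=0$ for $x\ge7$. Every allocation leaves exactly two vertices empty.

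Suppose that an empty leaf is attached to an occupied vertex. That vertex has degree between $3$ and~$7$, and it is adjacent to one or two empty vertices. Its agent therefore has between $1$ and~$6$ neighbors and utility at most~$4$. By jumping to the leaf, she obtains utility~$5$.

Otherwise, the empty vertices are a path vertex and one of its leaves, or two path vertices. The table gives a profitable $1$-jump for each of these ten possibilities.
\begin{center}
\begin{tabular}{lccc}
\toprule
Empty vertices & Jump & Number of neighbors & Utility\\
\midrule
$a$ and a leaf of $a$ & $b\to a$ & $4\to1$ & $3\to4$\\
$b$ and a leaf of $b$ & $c\to b$ & $6\to3$ & $0\to1$\\
$c$ and a leaf of $c$ & $b\to c$ & $4\to5$ & $3\to4$\\
$d$ and a leaf of $d$ & $c\to d$ & $6\to1$ & $0\to4$\\
$a,b$ & $c\to b$ & $6\to3$ & $0\to1$\\
$a,c$ & $b\to a$ & $3\to2$ & $1\to2$\\
$a,d$ & $c\to d$ & $6\to2$ & $0\to2$\\
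$b,c$ & $d\to c$ & $2\to5$ & $2\to4$\\
$b,d$ & $a\to b$ & $2\to4$ & $2\to3$\\
$c,d$ & $b\to c$ & $4\to5$ & $3\to4$\\
\bottomrule
\end{tabular}
\end{center}
Hence every allocation admits a profitable $1$-jump.
\end{proof}

For identical agents on trees, non-existence does not bring intractability with it.

\begin{proposition}\label{prop:dp}
Given a tree and agents with an arbitrary common utility function~$u$, one can decide in polynomial time whether a $1$-jump stable allocation exists.
\end{proposition}
\begin{proof}
We look for a label $(s_v,c_v)$ for every vertex~$v$, where $s_v\in\{0,1\}$ indicates whether $v$ is occupied and $c_v\in\{0,\ldots,n-s_v\}$. A stable allocation exists exactly if there are labels with $\sum_vs_v=n$ that satisfy two kinds of local constraints. Every vertex~$v$ requires $c_v=\sum_{w\in N_G(v)}s_w$. Every edge~$vw$ with $s_v=1$ and $s_w=0$ requires $c_w\ge1$ and $u(c_v)\ge u(c_w-1)$.

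Root the tree. Fix a vertex~$v$, a label of~$v$, and an initial segment of its children. Consider the labelings of the subtrees of these children that satisfy the constraints of all their vertices and of all edges incident with them. We store all pairs $(\alpha,\beta)$ such that some such labeling occupies $\alpha$ of the children and $\beta$ vertices of their subtrees. The empty segment has only the pair $(0,0)$.

To append a child~$w$, try every label of~$w$ that satisfies the constraint of the edge~$vw$. Combine each stored pair $(\alpha,\beta)$ with each pair $(c_w-s_v,\beta')$ in the completed table of~$w$ for that label, obtaining $(\alpha+s_w,\,\beta+\beta'+s_w)$. We accept if, for some label of the root~$r$, its completed table contains $(c_r,\,n-s_r)$. There are $O(n|V|)$ tables with $O(n^2)$ entries each, so the running time is polynomial.
\end{proof}

\section{Conclusions}

The hardness of jump stability requires neither disagreement among the agents nor long jumps. For a common single-peaked utility function, every departure from monotonicity makes the problem hard on general graphs, at every jump distance. On trees, the same functions always admit $1$-jump stable allocations.

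Several questions remain. Does every tree admit a $1$-jump stable allocation when some agents have decreasing utilities and the others have positive peaks? Our construction may give one neighbor to an agent on the boundary of the subtree, and an agent with a decreasing utility would leave that position. The complexity of $1$-jump stability on trees with unrestricted, non-identical utilities is also open. Finally, on general graphs, we do not know whether the dichotomy for approval intervals in Corollary~\ref{cor:dichotomy} extends to $\ell=1$. The approval sets $\{2\}$ and $\{1,2\}$ are the first cases not covered by Theorem~\ref{thm:main}.

\begin{thebibliography}{99}
\bibitem{BGLR} M.~Bellare, S.~Goldwasser, C.~Lund, and A.~Russell. Efficient probabilistically checkable proofs and applications to approximation. In \emph{Proceedings of STOC}, 1993.

\bibitem{Bonato} A.~Bonato. The search for $n$-e.c.\ graphs. \emph{Contributions to Discrete Mathematics}, 4(1), 2009.

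\bibitem{DESV} A.~Deligkas, E.~Eiben, \v{S}.~Schierreich, and A.~A. Voudouris. Network allocation games with anonymous preferences. arXiv:2607.23248, 2026. Extended abstract in \emph{Proceedings of SAGT}, 2026.

\bibitem{Elkind} E.~Elkind, J.~Gan, A.~Igarashi, W.~Suksompong, and A.~A. Voudouris. Schelling games on graphs. arXiv:1902.07937, 2019.

\bibitem{EFF} P.~Erd\H{o}s, P.~Frankl, and Z.~F\"uredi. Families of finite sets in which no set is covered by the union of $r$ others. \emph{Israel Journal of Mathematics}, 51:79--89, 1985.

\bibitem{Favaron} O.~Favaron. On a conjecture of Fink and Jacobson concerning $k$-domination and $k$-dependence. \emph{Journal of Combinatorial Theory, Series B}, 39:101--102, 1985.

\bibitem{FG} J.~Flum and M.~Grohe. \emph{Parameterized Complexity Theory}. Springer, 2006.

\bibitem{Friedrich} T.~Friedrich, P.~Lenzner, L.~Molitor, and L.~Seifert. Single-peaked jump Schelling games. arXiv:2302.12107, 2023.

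\bibitem{KLM} Karthik C.~S., B.~Laekhanukit, and P.~Manurangsi. On the parameterized complexity of approximating dominating set. \emph{Journal of the ACM}, 66(5), 2019. arXiv:1711.11029.

\bibitem{KS} W.~H. Kautz and R.~C. Singleton. Nonrandom binary superimposed codes. \emph{IEEE Transactions on Information Theory}, 10(4):363--377, 1964.

\bibitem{Kreisel} L.~Kreisel, N.~Boehmer, V.~Froese, and R.~Niedermeier. Equilibria in Schelling games: Computational hardness and robustness. arXiv:2105.06561, 2021.

\bibitem{LRSW} B.~Lin, X.~Ren, Y.~Sun, and X.~Wang. Constant approximating parameterized $k$-SetCover is W[2]-hard. In \emph{Proceedings of SODA}, 2023. arXiv:2202.04377.

\bibitem{Peters} D.~Peters. Complexity of hedonic games with dichotomous preferences. In \emph{Proceedings of AAAI}, 2016.
\end{thebibliography}

\end{document}
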